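\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the stability of the duality gap for linear programs in $\ell_p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a small perturbation of the constraint operator can always remove the duality gaps of a linear program with variables in $\ell_p$ and constraints in $\ell_r$, where $1<p,r<\infty$. The answer is negative exactly when $p<r$ and neither exponent equals $2$. In that case every operator in a dense open set has a finite positive gap.
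\end{abstract}

\section{Introduction}

Let $p,r\in{}]1,\infty[$ have conjugate exponents $p',r'$, and let the real sequence spaces be ordered coordinatewise. We study the problem

\medskip(P$_{c,b}$) \ minimize $\ip xc$ \ s.t. \ $x\in\ell_p$, $x\ge0$, $Ax\ge b$,

\medskip\noindent together with its dual

\medskip(P$^*_{c,b}$) \ maximize $\ip by$ \ s.t. \ $y\in\ell_{r'}$, $y\ge0$, $A^*y\le c$.

\medskip\noindent Here $b\in\ell_r$, $c\in\ell_{p'}$, and $A$ belongs to the space $L(\ell_p,\ell_r)$ of continuous linear operators, endowed with the operator norm. Following \cite{VKTY,Z}, we denote the two values by $\varphi(c,b)$ and $\psi(c,b)$, and the set of pairs $(c,b)$ for which both problems are feasible by $\Lambda$. The \emph{duality gap function} is $g:=\varphi-\psi:\Lambda\to\mathbb R_+$. We call $A$ \emph{gap-free} if $g=0$ on $\Lambda$, and we write $\G$ for the set of gap-free operators.

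The classical program with a gap is Gale's example \cite[Sect.\ 3.4.1]{AN}: minimize $x_0$ subject to $x_0+\sum_{k\ge1}kx_k=1$, $\sum_{k\ge1}x_k=0$, $x\ge0$. Its value is $1$ and its dual value is $0$. Z\u{a}linescu \cite[Prop.\ 8]{Z} computed its gap function in the case left open in \cite{VKTY}. He also showed \cite[Sect.\ 4]{Z} that in the version of Van Slyke and Wets \cite{VW}, which is set in $\ell_p$, the operator is not continuous. One can restore continuity, without changing either value, by multiplying the $k$-th column by $2^{-k}$. However, the new matrix is a norm limit of finite matrices, and these are gap-free. Is every gap in these spaces equally fragile? In other words, is $\G$ dense? The answer is as follows.

\begin{theorem}\label{main}
Let $p,r\in{}]1,\infty[$.

\emph{(i)} If $p=r$, then $\G$ contains a dense open set.

\emph{(ii)} If $p>r$, or if $p<r$ and $2\in\{p,r\}$, then $\G$ is dense and meagre.

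\emph{(iii)} If $p<r$ and $2\notin\{p,r\}$, then $\G$ is nowhere dense.
\end{theorem}

The main assertion is (iii). It provides whole balls of operators, each of which has a finite positive gap at some pair $(c,b)$ depending on the operator.

In finite dimensions, almost all conic programs satisfy strong duality \cite{PT,DJS}, and the image of a closed convex cone is closed for a dense open set of linear maps \cite{BM}. In normed spaces, Renegar \cite{Ren} developed a perturbation theory for programs at positive distance from infeasibility. The examples in \cite{Kre,VKTY,Z,Z2}, and the recent characterizations of zero gap in \cite{KKM}, concern one fixed operator. We know of no earlier example of a nonempty open set of operators that all have a gap.

\smallskip We now fix the notation and record the tools. Coordinates are written $x(i)$, $i\in\mathbb N:=\{0,1,\dots\}$, and $(e_i)$ is the unit vector basis. Products, powers and the parts $x_+,x_-$ are taken coordinatewise. The symbol $\chi_J$ denotes both the characteristic function of $J$ and multiplication by it, and $y\otimes x^*$ is the operator $x\mapsto\ip x{x^*}y$. For a unit vector $u\ge0$ of $\ell_s$ we set $u^*:=u^{s-1}$. This is a unit vector of $\ell_{s'}$ with the same support, and $\ip u{u^*}=1$.

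Replacing $(A,b,c)$ by $(-A^*,-c,-b)$ exchanges the two problems. Hence
\begin{equation}\label{sym}
A\in L(\ell_p,\ell_r)\text{ is gap-free}\iff -A^*\in L(\ell_{r'},\ell_{p'})\text{ is gap-free}.
\end{equation}
Positive multiples of gap-free operators are gap-free. By \cite[Prop.\ 2(iii)]{Z}, $A$ is gap-free if (P$_{c,b}$) is feasible for every $b\in\ell_r$.

Let $Z_1,\dots,Z_k$ be independent random vectors taking finitely many values. The space $\ell_r$ has type $t:=\min\{r,2\}$ (see \cite[Ch.\ 9]{LT}), and so, in $\ell_r$,
\begin{equation}\label{type}
\Big(\E\big\|\sum Z_l\big\|^t\Big)^{1/t}\le\big\|\sum\E Z_l\big\|+C_0\Big(\sum\E\|Z_l\|^t\Big)^{1/t}.
\end{equation}
In $\ell_s$ with $s>2$, Rosenthal's inequality \cite{Ros}, applied to each centered coordinate, gives
\begin{equation}\label{ros}
\Big(\E\big\|\sum Z_l\big\|^s\Big)^{1/s}\le\big\|\sum\E Z_l\big\|+C_0\Big(\sum\E\|Z_l\|^s\Big)^{1/s}+C_0\big\|\sum\E Z_l^2\big\|_{s/2}^{1/2}.
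\end{equation}
The constant $C_0\ge1$ depends only on the exponents. We also use two further results.

\smallskip\emph{Seginer's theorem} \cite{Seg}. For a matrix with i.i.d.\ centered entries, the expected Euclidean operator norm is at most an absolute constant times the expected largest Euclidean norm of a row or column.

\smallskip\emph{The contraction principle} \cite[Th.\ 4.12]{LT}. For a bounded set $V\subset\mathbb R^n$ and independent random signs $\epsilon_i$, one has $\E\sup_{v\in V}\big|\sum\epsilon_i|v(i)|\big|\le2\,\E\sup_{v\in V}\big|\sum\epsilon_iv(i)\big|$.

\section{On the removal of the gap by small perturbations}

Call an operator \emph{locally finite} if each row and each column of its matrix has finite support.

\begin{lemma}\label{spare}
\emph{(i)} The locally finite operators are dense in $L(\ell_p,\ell_r)$.

\emph{(ii)} Let $p\ne r$, $A\in L(\ell_p,\ell_r)$, $\eta>0$ and $N\in\mathbb N$. There is a unit vector $u\ge0$, with finite support beyond $N$, such that $\|Au\|<\eta$.
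\end{lemma}

Proof. (i) Delete from the $i$-th column a tail of $\ell_r$-norm less than $2^{-i}\eta$. Then delete from the $j$-th row a tail of $\ell_{p'}$-norm less than $2^{-j}\eta$. The total change has norm at most $4\eta$.

(ii) By (i) we may assume that $A$ is locally finite. Choose $N<i_1<i_2<\cdots$ such that the $Ae_{i_l}$ have disjoint supports. If $p<r$, take $u:=n^{-1/p}\sum_{l\le n}e_{i_l}$ with $n$ large, since $\|Au\|\le n^{1/r-1/p}\|A\|$. If $p>r$, take one of the $e_{i_l}$, since $\min_{l\le n}\|Ae_{i_l}\|\le n^{1/p-1/r}\|A\|$. \hfill$\square$

\begin{proposition}\label{equal}
If $p=r$, then $\G$ contains a dense open set.
\end{proposition}

Proof. Call a weakly null sequence of unit vectors $u_l\ge0$ \emph{admissible} for $A$ if $\|(Au_l)_-\|\to0$. We first show that $A$ or $-A^*$ has such a sequence.

If $A$ has none, there are $N$ and $\alpha>0$ with $\|(Ax)_-\|\ge\alpha\|x\|$ for all $x\ge0$ supported beyond $N$. For each $i>N$ there is then $y_i\ge0$ with $\|y_i\|\le1/\alpha$ and $-A^*y_i\ge e_i$ beyond $N$. Indeed, otherwise weak compactness and separation would give $x\ge0$, supported beyond $N$, with $x(i)>\|(Ax)_-\|/\alpha\ge\|x\|$.

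Along a subsequence, $y_i\to y$ weakly; put $d_i:=y_i-y$. We have $(d_i)_-\le y$ everywhere and $(-A^*d_i)_-\le|A^*y|$ beyond $N$. By dominated convergence both negative parts tend to $0$ in norm. Moreover $(-A^*d_i)(i)\ge1-o(1)$, so the norms $\|d_i\|$ stay away from $0$. The normalized vectors $(d_i)_+$ are therefore admissible for $-A^*$.

By (\ref{sym}) we may assume that $(u_l)$ is admissible for $A$. Let $\eta>0$. After passing to a subsequence, truncating and normalizing, the $u_l$ have disjoint supports and $\sum\|(Au_l)_-\|<\eta$. The operator $A':=A+\sum((Au_l)_-+\eta e_l)\otimes u_l^*$ satisfies $\|A'-A\|\le2\eta$ and $A'u_l\ge\eta e_l$.

Let $\|A''-A'\|<\eta/2$ and $b\in\ell_p$. For $x:=\eta^{-1}\sum b_+(l)u_l\ge0$ we have $\|x\|=\|b_+\|/\eta$ and $\|(b-A''x)_+\|\le\|b_+\|/2$. Repeating this with $b-A''x$ and summing, we obtain a feasible point for $b$. Hence $A''\in\G$. \hfill$\square$

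\begin{proposition}\label{dense}
If $p>r$, or if $p<r$ and $2\in\{p,r\}$, then $\G$ is dense.
\end{proposition}

Proof. For $p>r$, every operator is compact by Pitt's theorem \cite{AK}, and so it is a norm limit of matrices with finitely many nonzero entries. These are gap-free by finite linear programming duality. By (\ref{sym}), it remains to treat $p<r=2$.

\smallskip\emph{The perturbation.} Start with a locally finite $A$. Lemma \ref{spare} gives unit vectors $u_l\ge0$ with successive finite supports and with $\sum\|Au_l\|$ as small as we wish. Replace $A$ by $A-\sum Au_l\otimes u_l^*$, and then do the same for the adjoint. Thus we may assume that $A$ is locally finite and that
\[
Au_l=0,\qquad A^*v_l=0\qquad(l\in\mathbb N),
\]
where the $v_l\ge0$ are unit vectors of $\ell_2$ with successive finite supports.

Partition the row indices into consecutive finite intervals $J_n$, and the column indices into consecutive finite intervals $I_n$, without splitting the support of any $v_l$ or $u_l$, respectively. Choose them in the order $J_1,I_1,J_2,I_2,\dots$, each sufficiently long. We can then arrange that the columns in $I_n$ are supported in $J_n\cup J_{n+1}$, that $I_n$ carries at least $2^{|J_n|+1}$ of the $u_l$, and that $J_{n+1}$ carries at least $2|I_n|$ of the $v_l$.

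Let $F_n$ be the space of vectors supported in $J_n$ and orthogonal to all the $v_l$. The operator $C_n:=\chi_{J_{n+1}}A\chi_{I_n}$ has range in $F_{n+1}$. Define $H_n$ on this range by sending an orthonormal basis to differences $v_l-v_{l'}$, using disjoint pairs of vectors carried by $J_{n+1}$. Then
\[
\|H_nh\|=\sqrt2\,\|h\|,\qquad\|(H_nh)_-\|=\|h\|.
\]
By Khintchine's inequality, $\ell_2^m$ embeds in $\ell_{p'}^{2^m}$ with constants independent of $m$. The adjoint maps $\ell_p^{2^m}$ onto $\ell_2^m$, again with uniform constants. Compose it with the map whose coordinates are $u_l^*-u_{l'}^*$, for disjoint pairs carried by $I_n$, and normalize. This gives $G_n=G_n\chi_{I_n}:\ell_p\to F_n$ with $\|G_n\|\le1$ and the following property: each $h\in F_n$ equals $G_nw$, where $w$ is a nonnegative combination of the $u_l$ carried by $I_n$ and $\|w\|\le K_p\|h\|$.

For $\eta>0$ put
\[
A':=A+\eta\sum\nolimits_n(G_n+H_nC_n).
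\]
Since $p<2$, we have $\|A'-A\|\le\eta(1+\sqrt2\|A\|)$. The columns of $A'$ in $I_n$ are still supported in $J_n\cup J_{n+1}$, and $A'w=\eta G_nw$ for the vectors $w$ just described.

\smallskip\emph{The operator $A'$ is gap-free.} Let $\bar x,\bar y$ be feasible for the data $(A',b,c)$, with slacks $\bar q:=A'\bar x-b$ and $\bar s:=c-A'^*\bar y$. For every $x$,
\begin{equation}\label{slack}
\ip xc-\ip b{\bar y}=\ip x{\bar s}+\ip{A'x-b}{\bar y}.
\end{equation}
Fix $n$ and set $R:=J_1\cup\dots\cup J_{n+1}$. Minimize $\ip x{\bar s+A'^*\chi_R\bar y}$ over $x\ge0$, keeping only the constraints in $R$. These involve finitely many variables, and the other variables have nonnegative costs. Finite duality gives an optimal $x$ and an optimal multiplier $y'$, supported in $R$, with equal values. The vector $y'+(1-\chi_R)\bar y$ is feasible for the full dual. Hence, with $q:=A'x-b$,
\begin{equation}\label{trunc}
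\chi_Rq\ge0,\qquad\ip x{\bar s}+\ip{\chi_Rq}{\bar y}\le\psi(c,b)-\ip b{\bar y}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of the $v_l$ carried by $J_{n+1}$. It preserves positivity, and $\Pi A'=\eta H_nC_n$. Put $h:=C_n(x-\bar x)$ and $\eps_n:=\|\chi_{J_{n+1}}\bar q\|$, so that $\eps_n\to0$. Then $\eta H_nh=\Pi q-\Pi\bar q\ge-\Pi\bar q$. It follows that $\eta\|h\|\le\eps_n$ and $\|\Pi q\|=O(\eps_n)$. Choose $w\ge0$ with $\|w\|=O(\eps_n)$ and
\[
A'w=-h+\Pi\bar q-\chi_{J_{n+1}}\bar q,
\]
which is possible because the right side lies in $F_{n+1}$.

Set $\tilde x:=\bar x+\chi_{I_1\cup\dots\cup I_n}(x-\bar x)+w\ge0$. Its slack $A'\tilde x-b$ equals $q$ on $J_1\cup\dots\cup J_n$, equals $\Pi q$ on $J_{n+1}$, and equals $\bar q$ elsewhere. Thus $\tilde x$ is feasible. By (\ref{slack}) and (\ref{trunc}), $\ip{\tilde x}c$ exceeds $\psi(c,b)$ by at most $O(\eps_n)$ plus tails of the convergent series $\ip{\bar x}{\bar s}$ and $\ip{\bar q}{\bar y}$. Letting $n\to\infty$ gives $\varphi(c,b)\le\psi(c,b)$. \hfill$\square$

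\medskip Proving duality for a staircase program by finite truncations is the method of Romeijn, Smith and Bean \cite{RSB}, who work with a transversality condition. Here the perturbation itself removes the boundary terms.

\section{On Gale's example with a typical operator}

In Gale's example $c=e_0$ and $b=Ae_0$. When $p\ne r$, the same choice gives the same two values for most operators.

\begin{proposition}\label{typical}
Let $p\neq r$. For all $A$ in a dense $G_\delta$ subset of $L(\ell_p,\ell_r)$ one has $\varphi(e_0,Ae_0)=1$ and $\psi(e_0,Ae_0)=0$. In particular, $\G$ is meagre.
\end{proposition}

Proof. For $n\ge1$ consider the open sets
\begin{align*}
U_n&:=\{A\mid\exists z\ge0:\ \|A^*z-e_0\|<1/n\},\\
V_n&:=\{A\mid\exists w\ge0:\ w(0)=0,\ \|Aw-Ae_0\|<1/n\}.
\end{align*}
Given $A$ and $\eta>0$, Lemma \ref{spare} provides unit vectors $u,v\ge0$ with $u(0)=0$, $\|Au\|<\eta$ and $\|A^*v\|<\eta$. Then $A+v^*\otimes(\eta e_0-A^*v)\in U_n$ and $A+(\eta Ae_0-Au)\otimes u^*\in V_n$. So all these sets are dense.

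Let $A$ belong to all of them, with witnesses $z_n,w_n$. If $x$ is primal feasible, then $x(0)-1=\lim\ip{A(x-e_0)}{z_n}\ge0$. If $y$ is dual feasible, then $\ip{Ae_0}y=\lim\ip{w_n}{A^*y}\le0$. The points $x=e_0$ and $y=0$ attain these bounds. \hfill$\square$

\section{On gaps that cannot be removed}

In this section $p<r$ and $2\notin\{p,r\}$. By (\ref{sym}) we may assume that $r\le p'$. Then $p<2$, and either $r<2$ or $2<r\le p'$. We shall detect gaps by the following criterion.

\begin{lemma}\label{crit}
Let $x_n\in\ell_p$ and $y_n,z\in\ell_{r'}$ be nonnegative, with $x_0$ a basis vector. Assume that $w:=\sum_{n\ge0}Ax_n$ and $v:=\sum_{n\ge0}A^*y_n$ converge in norm, that $\ip{w_-}{y_n}=\ip{x_n}{v_+}=0$ for all $n$, and that
\[
\ip{x_0}v<0,\qquad\ip{x_0}{A^*z}+\sum\nolimits_{n\ge1}\ip{x_n}{|A^*z|}<0.
\]
Then $A\notin\G$.
\end{lemma}

Proof. Take $\lambda>0$ with $\lambda\ip{x_0}{A^*z}\ge\ip{x_0}v$, and put $b:=-w_-$, $c:=\max\{v,\lambda A^*z\}$. The points $0$ and $\lambda z$ are primal and dual feasible, respectively. For primal feasible $x$,
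\[
\ip xc\ge\ip xv=\sum\ip{Ax}{y_n}\ge\sum\ip b{y_n}=0.
\]
For dual feasible $y$,
\[
\ip by\le\ip wy=\sum\ip{x_n}{A^*y}\le\lambda\Big(\ip{x_0}{A^*z}+\sum\nolimits_{n\ge1}\ip{x_n}{|A^*z|}\Big).
\]
Hence $\psi(c,b)<0=\varphi(c,b)$. \hfill$\square$

\medskip The vectors $x_n,y_n$ will come from the levels of a sparse random subtree of a fixed tree. The sets in the next lemma are what makes the series $\sum A^*y_n$ converge.

\begin{lemma}\label{sets}
There are $K\ge1$, $\gamma\in{}]0,1/p']$ and $\delta\in{}]0,1]$, depending only on $p,r$, with the following property. For every $N\ge1$ there are nonempty sets $E_1,\dots,E_N\subset\{1,\dots,N\}$ such that the vectors $f_i:=|E_i|^{-1/r}\chi_{E_i}$ and $f_i^*=|E_i|^{-1/r'}\chi_{E_i}$ satisfy:

\emph{(a)} $\|\sum x(i)f_i\|_r\le K\|x\|_p$ for all $x$;

\emph{(b)} $|G|^{-1}\|\sum_{i\in G}f_i^*\|_{r'}\le K|G|^{-\gamma}$ for all nonempty $G\subset\{1,\dots,N\}$;

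\emph{(c)} $|G|^{-1}\sum_{i\in G}\|Tz_i\|_2^2\le K|G|^{-\gamma}$ whenever $|G|\ge N^{1-\delta}$, $0\le z_i\le f_i^*$, and $T:\ell_{r'}^N\to\ell_2$ has norm at most $1$;

\emph{(d)} the proportion of pairs $i\ne j$ with $E_i\cap E_j\ne\emptyset$ is at most $KN^{-\gamma}$.

\noindent If $r<2$, one can take $E_i=\{i\}$ and $\delta=1$.
\end{lemma}

Proof. Singletons always satisfy (a), (b) and (d). For $r<2$ they also satisfy (c) with $\delta=1$ and $\gamma\le1-2/r'$, because averaging over signs gives $\sum_G\|Te_i\|^2=\E\|T\sum_G\epsilon_ie_i\|^2\le|G|^{2/r'}$.

Let $2<r\le p'$. We may assume that $N$ is large, using singletons and enlarging $K$ otherwise. Below, $C$ denotes constants independent of $N$. Put $q:=N^{\min\{1/4,\,1-2/r\}}$. Let $\xi_{ij}$ be independent $\{0,1\}$-valued variables of mean $q/N$, and set
\[
E_i:=\{j\mid\xi_{ij}=1\},\qquad W:=(\xi_{ij}-q/N),\qquad\Xi:=\sup\sum\nolimits_{i,j}W_{ij}|\ip{a_i}{t_j}|,
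\]
where the $a_i,t_j$ range over the unit ball of $\ell_2$.

By Chernoff's bounds, the largest row or column sum of $(\xi_{ij})$ has mean at most $Cq$, and all these sums lie in $[q/2,2q]$ with probability tending to $1$. Let $\epsilon_{ij}$ be independent signs. Seginer's theorem bounds the expected norms of $W$ and of $(\epsilon_{ij}\xi_{ij})$ by $C\sqrt q$. Symmetrization and the contraction principle give
\[
\E\,\Xi\le4\,\E\sup\Big|\sum\epsilon_{ij}\xi_{ij}\ip{a_i}{t_j}\Big|\le4N\,\E\|(\epsilon_{ij}\xi_{ij})\|\le CN\sqrt q.
\]
Fix an outcome with $q/2\le|E_i|\le2q$ for all $i$, $\|W\|_{2\to2}\le C\sqrt q$ and $\Xi\le CN\sqrt q$.

(a) Since $\|W\|_{1\to\infty}\le1$, the Riesz--Thorin theorem gives $\|W\|_{r'\to r}\le Cq^{1/r}$, and the same holds for the transpose. The constant matrix $(q/N)$ has norm $qN^{2/r-1}\le1$ from $\ell_{r'}^N$ to $\ell_r^N$. As $p\le r'$, (a) follows.

(b), (d) For $u:=\sum_G\chi_{E_i}$ we have $\|u\|_1\le2q|G|$ and
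\[
\|u\|_2\le C\sqrt{q|G|}+q|G|N^{-1/2}\le Cq^{1/2}|G|^{3/4}.
\]
Hence $\|u\|_{r'}\le\|u\|_1^{1-2/r}\|u\|_2^{2/r}\le Cq^{1/r'}|G|^{1-1/(2r)}$, which gives (b). For $|G|=N$, the number of intersecting pairs is at most $\|u\|_2^2\le CqN^{3/2}\le CN^{7/4}$, which gives (d).

(c) Put $t_j:=Te_j$ and choose unit vectors $a_i$ with $\ip{a_i}{Tz_i}=\|Tz_i\|$. Since $\sum_j|\ip{a_i}{t_j}|=\|T^*a_i\|_1\le N^{1/r'}$, we obtain
\[
\frac1N\sum_{i\in G}\|Tz_i\|\le\frac{C}{Nq^{1/r'}}\big(\Xi+qN^{1/r'}\big)\le C\big(q^{1/r-1/2}+(q/N)^{1/r}\big)\le CN^{-2\delta}
\]
for some $\delta\in{}]0,1]$. As $\|Tz_i\|\le1$, the left side of (c) is at most $CN^{-\delta}\le C|G|^{-\delta}$. It remains to take $\gamma$ small and $K$ large. \hfill$\square$

\medskip The interpolation used for (a) is standard for averaging operators; see, e.g., \cite{CSW}. The idea of improving an operator by restricting it to randomly chosen coordinates, which is used below, is familiar from the work of Bourgain and Tzafriri \cite{BT}.

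\medskip\noindent\textbf{The constants.} For $r<2$ we use singletons and $\delta=1$. Let $C_0$ be valid in (\ref{type}) and in (\ref{ros}) with $s=p'$. Put
\[
C_1:=7C_0K,\qquad t:=\min\{r,2\},\qquad\kappa:=(1-\delta)/2+\delta/p'.
\]
Then $\kappa<1-1/t\le1/2$. Indeed, the first inequality reads $1/p'<1/r'$ for $r<2$, and follows from $p'>2$ for $r>2$. Fix $\beta\in{}]\kappa,1-1/t[$. For a large integer $k$, the numbers $\nu:=k^{-\beta}$ and $\mu:=8k^{\beta-1}$ satisfy
\begin{equation}\label{c1}
k\mu\nu=8,\qquad C_1k^{1/t}\mu\le\tfrac14,\qquad C_1k^\kappa\nu\le\tfrac14,\qquad\mu\le\nu/4.
\end{equation}
Choose $\eta\in{}]0,1/2]$, and then $\theta\in{}]0,1/3]$, such that
\begin{equation}\label{c2}
k^\eta\mu^{1-2\eta}\le\nu/2,\qquad(k\theta^{1/r'})^\eta\le\nu/2.
\end{equation}
Next choose an integer $d$ so large that, with $D:=kd$ and $\omega:=2kD^{-\gamma}$,
\begin{equation}\label{c3}
\omega\le\mu\theta/2,\qquad\omega^\eta\le\nu/(4k),\qquad4k^2d^{-\eta/p'}\le\nu/2.
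\end{equation}
In particular $k\theta^{1/r'}\le1/2$ and $k\omega\le1/4$. Finally, choose $n_0$ with $KD\,2^{1-n_0}\le1/4$.

\medskip\noindent\textbf{The tree.} Let $\T$ be the tree of finite words over the alphabet $\{1,\dots,k\}\times\{1,\dots,d\}$. Its root is $o$, the length of $\sigma$ is $|\sigma|$, and $\operatorname{ch}\sigma$ is the set of the $D$ children of $\sigma$.

Given a height $L$, we define a \emph{selection} with root $\rho$ recursively. If $|\rho|=L$, it is $\{\rho\}$. If $|\rho|<L$, it is a set $S=\{\rho\}\cup S^1\cup\dots\cup S^k$, where the \emph{branch} $S^l$ is a selection rooted at one of the $d$ children of $\rho$ with last letter in $\{l\}\times\{1,\dots,d\}$. Let $S_j$ be the set of nodes of $S$ at \emph{depth} $j$, that is, of length $|\rho|+j$. For $j\le L-|\rho|$ it contains exactly one node $\tau_a$ for each \emph{address} $a\in\{1,\dots,k\}^j$.

To each $\sigma$ of length $n$ we attach a set $E_\sigma$ of words of length $n$, with the corresponding vectors $f_\sigma,f_\sigma^*$. For $n<n_0$ take $E_\sigma:=\{\sigma\}$. For $n\ge n_0$ take the sets of Lemma \ref{sets} with $N=D^n$, numbered as follows. For a selection $S$ with root $o$, a \emph{collision} at level $n$ is a pair $\sigma\ne\sigma'$ such that $\sigma\in S_n$, $\sigma'$ is a child of a node of $S_{n-1}$, and $E_\sigma\cap E_{\sigma'}\neq\emptyset$. There are at most $Dk^{2n}$ candidate pairs. Averaging over all numberings and using (d), we find one for which a uniformly distributed selection satisfies
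\begin{equation}\label{coll}
\E(\text{number of collisions at level }n)\le KDk^{2n}D^{-\gamma n}.
\end{equation}
This choice does not depend on $L\ge n$.

\medskip\noindent\textbf{The operator.} Add one more row index $\star$, and define $A_0:\ell_p(\T)\to\ell_r(\T\cup\{\star\})$ by
\[
A_0e_\tau:=2f_\tau-\mu\sum_{\sigma\in\operatorname{ch}\tau}f_\sigma\quad(\tau\ne o),\qquad A_0e_o:=2f_o-\mu\sum_{\sigma\in\operatorname{ch}o}f_\sigma-2e_\star.
\]
The map $e_\sigma\mapsto f_\sigma$ is block diagonal, so it is bounded by (a) and $p<r$. The map $e_\tau\mapsto\sum_{\sigma\in\operatorname{ch}\tau}e_\sigma$ is bounded on $\ell_p(\T)$. Hence $A_0$ is continuous.

\begin{proposition}\label{stable}
There is $\eps>0$ with the following property. Let $A\in L(\ell_p,\ell_r)$ have a submatrix, with columns labelled by $\T$ and rows labelled by $\T\cup\{\star\}$, of the form $A_0+B$ with $\|B\|<\eps$. Then $A\notin\G$.
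\end{proposition}

Proof. We extend vectors by zero outside the labelled coordinates. For a finite set $R\subset\T$ and $\sigma\in\T$ put
\[
x_R:=\sum_{\tau\in R}\mu^{|\tau|}e_\tau,\quad z_\sigma(R):=f_\sigma^*\cdot\big(1-\mu^{-|\sigma|}|E_\sigma|^{1/r}|Bx_R|\big)_+,\quad y_R:=\sum_{\sigma\in R}\nu^{|\sigma|}z_\sigma(R).
\]
Thus $0\le z_\sigma(R)\le f_\sigma^*=z_\sigma(\emptyset)$, and $|Bx_R|<\mu^{|\sigma|}f_\sigma$ on the support of $z_\sigma(R)$. The difference $\Delta:=z_\sigma(R)-z_\sigma(R')$ satisfies
\begin{gather}
\|\Delta\|_{r'}^{r'}\le\ip{f_\sigma}{|\Delta|}\le\mu^{-|\sigma|}\ip{|B(x_R-x_{R'})|}{f_\sigma^*},\label{z1}\\
\|\Delta\|_{r'}\le\mu^{-|\sigma|}\|B(x_R-x_{R'})\|_r.\label{z2}
\end{gather}
In (\ref{z1}) we used $|\Delta|^{r'-1}\le f_\sigma$. In (\ref{z2}) we used H\"older's inequality on $E_\sigma$ if $r>2$, and $|E_\sigma|=1$ if $r<2$.

Fix $L\ge1$. For a selection $S$ with root $\rho$ and $\sigma\in S$, let $S[\sigma]$ be the branch containing $\sigma$, with $S[\rho]:=\emptyset$. Call $S$ \emph{good} if

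\smallskip(G1) \ $\|Bx_S\|\le\mu^{|\rho|}$;

\smallskip(G2) \ $\xi_\sigma:=\mu^{-|\sigma|}\ip{|B(x_S-x_{S[\sigma]})|}{f_\sigma^*}\le\theta^{h+1}$ for all $h\ge0$ and $\sigma\in S_h$;

\smallskip(G3) \ $\zeta_\tau:=\nu^{-|\tau|}|\ip{Be_\tau}{y_S-y_{S[\tau]}}|\le2^{-j-1}$ for all $j\ge0$ and $\tau\in S_j$.

\smallskip We define two laws on the selections with root $\rho$, by downward induction on $|\rho|$. Under $\PP^0_\rho$ the $k$ branches are independent: the root $\rho'$ of each is uniform among its $d$ possible values, and the branch then has law $\PP_{\rho'}$. For $|\rho|=L$, $\PP^0_\rho$ is a point mass. The law $\PP_\rho$ is $\PP^0_\rho$ conditioned on $S$ being good. In Steps 1 and 2 we prove inductively that this event has probability at least $1/2$, so that
\begin{equation}\label{dom}
\PP_\rho\le2\PP^0_\rho.
\end{equation}

\emph{Step 1: consequences of (\ref{dom}).} Assume (\ref{dom}) for all strict descendants of $\rho$. The following estimates hold for every law bounded by $2\PP^0_\rho$.

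By induction on the lengths $|a|,|a'|$ of two addresses, the joint law of $(\tau_a,\tau_{a'})$ is at most $2^{|a|+|a'|}$ times its law under the uniform distribution. In particular, a given node at depth $j$ belongs to $S$ with probability at most $(2/d)^j=(2k/D)^j$. With (b) and $\gamma\le1/p'$, this gives
\begin{equation}\label{mean}
\Big\|\E\sum_{\sigma\in S_j}e_\sigma\Big\|_p\le\omega^j,\qquad\Big\|\E\sum_{\sigma\in S_j}f_\sigma^*\Big\|_{r'}\le K\omega^j.
\end{equation}

Next fix an address $a$ of length $j$, and $1\le i\le j$. Let $S^-$ be obtained from $S$ by deleting all strict descendants of the ancestor of $\tau_a$ at depth $j-i$. If $\Phi\ge0$ and $\sum_{\tau\in\T}\Phi(S^-,\tau)\le1$ for each value of $S^-$, then
\begin{equation}\label{spread}
\E\,\Phi(S^-,\tau_a)\le2^jd^{-i}.
\end{equation}
For $j=i$ we have $S^-=\{\rho\}$, and this follows from the bound $(2/d)^j$. For $j>i$, pass to $\PP^0_\rho$ at the cost of a factor $2$, condition on the other branches and on the root of $S[\tau_a]$, and use induction on $j$.

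Finally, for any operator $T$ from $\ell_p(\T)$ to $\ell_r$,
\begin{equation}\label{prim}
\Big(\E\Big\|T\sum_{\sigma\in S_j}e_\sigma\Big\|^t\Big)^{1/t}\le(C_1k^{1/t})^j\|T\|.
\end{equation}
This is clear for $j=0$. For $j\ge1$, apply (\ref{type}) to the branches under $\PP_\rho^0$. By (\ref{mean}) and induction, the left side is at most $2\|T\|\big(1+C_0k^{1/t}(C_1k^{1/t})^{j-1}\big)$, which suffices.

\smallskip\emph{Step 2: proof of (\ref{dom}).} We work under $\PP^0_\rho$ and put $m:=|\rho|$. Almost surely, the selection formed by any node of $S\setminus\{\rho\}$ and its descendants in $S$ is good. The constants in $O(\eps)$ will not depend on $\rho$, $L$, $A$ or $B$.

By (\ref{prim}) and (\ref{c1}), $\E\|Bx_S\|\le2\eps\mu^m$. So (G1) fails with probability at most $2\eps$.

The same estimate for the branches gives $\E\|B(x_S-x_{S^l})\|\le2k\eps\mu^m$, and $x_S-x_{S^l}$ is independent of $S^l$. By (\ref{mean}),
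\[
\E\sum\nolimits_{\sigma\in S_h}\xi_\sigma\le2k^2K\eps\,(\omega/\mu)^h.
\]
For $h=0$ this follows from the bound on $\E\|Bx_S\|$. Since $\omega\le\mu\theta/2$, Markov's inequality shows that (G2) fails with probability $O(\eps)$.

We turn to (G3). For $\tau\in S_j$ write $y_S-y_{S[\tau]}=\sum_{\sigma\in S}\nu^{|\sigma|}\Delta_\sigma$, where $\Delta_\sigma:=z_\sigma(S)-z_\sigma(S[\tau])$ if $\sigma\in S[\tau]$, and $\Delta_\sigma:=z_\sigma(S)$ otherwise. Then $|\Delta_\sigma|\le f_\sigma^*$ and
\[
2^j\zeta_\tau=(2/\nu)^j\Big|\sum_{h\ge0}\nu^h\sum_{\sigma\in S_h}\ip{Be_\tau}{\Delta_\sigma}\Big|.
\]
We split this sum into three parts.

First consider $h\ge\eta j$ and $\sigma\in S[\tau]$. If (G2) holds, then $\|\Delta_\sigma\|\le\theta^{h/r'}$ by (\ref{z1}). By (\ref{c2}), these terms contribute at most $\eps(2/\nu)^j\sum_{h\ge\eta j}(k\theta^{1/r'})^h\le2\eps$.

Next consider $h\ge\eta j$ and $\sigma\notin S[\tau]$. For every $\tau$, these terms contribute at most
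\[
V_1:=\sum_{j\ge0}(2/\nu)^j\sum_{\tau\in S_j}\ \sum_{h\ge\eta j}\ \sum_{\sigma\in S_h\setminus S[\tau]}\ip{|Be_\tau|}{f_\sigma^*}.
\]
For each address $a$, the node $\tau_a$ is independent of $S\setminus S[\tau_a]$. So (\ref{mean}) and (\ref{c3}) give $\E V_1\le K\eps\sum_j(2k/\nu)^j\sum_{h\ge\eta j}\omega^h\le4K\eps$.

Finally consider $h<\eta j$, so that $j\ge1$. Fix the address $a$ of $\tau$, and form $S^-$ as in Step 1 with $i:=\lceil\eta j\rceil$. There are at most $2k^{\eta j}$ nodes of depth $h<\eta j$. They all lie in $S^-$, because $h\le i-1\le j-i$. Put
\[
W_a:=\sum_{h<\eta j}\nu^h\sum_{\sigma\in S_h}\Delta_\sigma.
\]
Define $W_a^-$ in the same way, replacing the arguments $S$ and $S[\tau]$ of $z_\sigma$ by their intersections with $S^-$. Each argument loses at most $k$ good selections, rooted at depth $j-i+1\ge(1-\eta)j$. By (G1) for these selections, (\ref{z2}) and (\ref{c2}),
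\[
\|W_a-W_a^-\|\le2k^{\eta j}\cdot2k\mu^{(1-2\eta)j}\le4k(\nu/2)^j.
\]
The vector $W_a^-$ depends only on $S^-$, and $\|B^*W_a^-\|_{p'}\le2\eps k^{\eta j}$. Apply (\ref{spread}) to the normalized $p'$-th powers of the coordinates of $|B^*W_a^-|$. With Jensen's inequality we get
\[
\E|\ip{Be_{\tau_a}}{W_a^-}|\le2\eps k^{\eta j}(2^jd^{-i})^{1/p'}\le2\eps(2kd^{-\eta/p'})^j.
\]
By (\ref{c3}), the variable $V_2:=\sum_{j\ge1}(2/\nu)^j\sum_{|a|=j}|\ip{Be_{\tau_a}}{W_a^-}|$ therefore has mean at most $2\eps$.

Altogether, (G2) implies $2^j\zeta_\tau\le2\eps+V_1+4k\eps+V_2$ for all $j$ and all $\tau\in S_j$. Hence $S$ is good with probability $1-O(\eps)$. We fix $\eps\le1/8$ so that this probability is at least $1/2$. This proves (\ref{dom}).

\smallskip\emph{Step 3: the dual norm estimate.} Fix $n_0\le n\le L$ and an operator $T:\ell_{r'}\to\ell_{p'}$ of norm at most $1$. For a selection $S$ put $Z(S):=\sum_{\sigma\in S,\,|\sigma|=n}z_\sigma(S)$. Let $M_j$ be the maximum, over $|\rho|=n-j$, of $(\E\|TZ(S)\|^{p'})^{1/p'}$ under $\PP_\rho$. Then $M_0\le1$.

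For $j\ge1$ and good $S$, (\ref{z1}) and (G2) give $\|Z(S)-\sum_lZ(S^l)\|\le(k\theta^{1/r'})^j\le1$. By (\ref{dom}), (\ref{ros}) and (\ref{mean}),
\[
M_j\le1+2\big(K+C_0k^{1/p'}M_{j-1}+C_0\Gamma_j\big),\qquad\Gamma_j^2:=\max_\rho\Big\|\sum_l\E\,(TZ(S^l))^2\Big\|_{p'/2},
\]
where the last expectation is taken under $\PP^0_\rho$. The triangle inequality always gives $\Gamma_j\le k^{1/2}M_{j-1}$.

There is a better bound when $j\ge(1-\delta)n$. For a maximizing $\rho$, take a norming functional $\alpha\ge0$ for the vector in the definition of $\Gamma_j$. Then $T_1:=\alpha^{1/2}T$ has norm at most $1$ as an operator into $\ell_2$, and $\Gamma_j^2=\sum_l\E\|T_1Z(S^l)\|_2^2$. Let $G$ be the set of the $D^j$ descendants of $\rho$ of length $n$. By the Cauchy--Schwarz inequality, Step 1 and (c),
\[
\Gamma_j^2\le k^j\,\frac{(2k)^j}{|G|}\sum_{\sigma\in G}\ \max_{0\le z\le f_\sigma^*}\|T_1z\|_2^2\le K(k\omega)^j\le K.
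\]
Thus $\max\{1,M_j\}$ grows at each step by a factor at most $C_1k^{1/2}$, and in at least $\delta n$ steps by a factor at most $C_1k^{1/p'}$. Therefore
\begin{equation}\label{dual}
M_n\le(C_1k^\kappa)^n.
\end{equation}

\emph{Step 4: the gap.} Let $S$ have law $\PP_o$, and put
\[
x_n^L:=\mu^n\sum_{\sigma\in S_n}e_\sigma,\qquad y_n^L:=\nu^n\sum_{\sigma\in S_n}z_\sigma(S).
\]
These vectors vanish for $n>L$. By (\ref{prim}), (\ref{dual}) and (\ref{c1}), both $\E\|Ax_n^L\|$ and $\E\|A^*y_n^L\|$ are at most $4^{-n}\|A\|$ for $n\ge n_0$. For $n<n_0$ both norms are at most $k^n\|A\|$. So there is $M$, independent of $L$, such that with probability at least $3/4$
\begin{equation}\label{decay}
\|Ax_n^L\|+\|A^*y_n^L\|\le M2^{-n}\quad\text{for all }n.
\end{equation}
By (\ref{mean}), $\E\ip{x_S}{|B^*e_\star|}\le2\eps\le1/4$. So with probability at least $3/4$ this quantity is at most $1$. Since $A_0^*e_\star=-2e_o$, we then have
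\begin{equation}\label{star}
\ip{e_o}{A^*e_\star}+\sum\nolimits_{n\ge1}\ip{x_n^L}{|A^*e_\star|}\le-1.
\end{equation}
By (\ref{coll}) and the bound on joint laws in Step 1, the probability of a collision is at most $\sum_{n\ge n_0}KD(2k\omega)^n\le1/4$. We can therefore fix an outcome $S$ without collisions that satisfies (\ref{decay}) and (\ref{star}).

Each node of $S$, with its descendants in $S$, forms a good selection. Telescoping (G2) and (G3) along the path from a node to the root gives, for all $\sigma,\tau\in S$,
\[
\ip{|Bx_S|}{f_\sigma^*}\le\mu^{|\sigma|}/2,\qquad|\ip{Be_\tau}{y_S}|\le\nu^{|\tau|}.
\]
The first inequality and (\ref{z1}), with $R'=\emptyset$, show that $1/2\le\ip{f_\sigma}{z_\sigma(S)}\le1$.

Since there are no collisions, $A_0x_S\ge\mu^{|\sigma|}f_\sigma$ on $E_\sigma$ for each $\sigma\in S$. Hence $w^L:=Ax_S$ is nonnegative on the support of $y_S$. For the same reason, $v^L:=A^*y_S$ satisfies, for $\tau\in S_n$ and $n<L$,
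\begin{align*}
v^L(\tau)&=2\nu^n\ip{f_\tau}{z_\tau(S)}-\mu\nu^{n+1}\sum_{\sigma\in S\cap\operatorname{ch}\tau}\ip{f_\sigma}{z_\sigma(S)}+\ip{Be_\tau}{y_S}\\
&\le\nu^n(2-k\mu\nu/2+1)=-\nu^n.
\end{align*}
Consequently
\begin{equation}\label{signs}
\ip{w^L_-}{y_n^L}=\ip{x_n^L}{v^L_+}=0\quad(n<L),\qquad v^L(o)\le-1.
\end{equation}

For fixed $n$, the vectors $x_n^L,y_n^L$ stay in bounded subsets of fixed finite-dimensional spaces. Along a diagonal subsequence $L\to\infty$ they converge to some $x_n,y_n\ge0$, with $x_0=e_o$. By (\ref{decay}), the series $w:=\sum Ax_n$ and $v:=\sum A^*y_n$ converge, and $w^L\to w$, $v^L\to v$ in norm. Hence (\ref{signs}) passes to the limit, and so does (\ref{star}), by Fatou's lemma. Lemma \ref{crit} applies with $z:=e_\star$. \hfill$\square$

\medskip

Proof of Theorem \ref{main}. Assertions (i) and (ii) are Propositions \ref{equal}, \ref{dense} and \ref{typical}. For (iii), take $A\in L(\ell_p,\ell_r)$ and $\lambda>0$. Every row and every column of $A$ tends to zero. Choosing indices alternately, we find infinite sets $I$ of columns and $J$ of rows such that
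\[
\sum\nolimits_{i\in I,\,j\in J}|\ip{Ae_i}{e_j}|<\lambda\eps.
\]
Label $I$ by $\T$ and $J$ by $\T\cup\{\star\}$, and extend $A_0$ by zero. For every $A'$ in a neighborhood of $A+\lambda A_0$, the corresponding submatrix of $\lambda^{-1}A'$ is at distance less than $\eps$ from $A_0$. By Proposition \ref{stable}, this neighborhood is disjoint from $\G$. As $\lambda$ is arbitrarily small, $\G$ is nowhere dense. \hfill$\square$

\medskip

The two proofs show why the exponent $2$ is exceptional. Euclidean spaces are uniformly quotients of every $\ell_p$, and Proposition \ref{dense} uses this to absorb the truncation errors. For $r\ne2$, Lemma \ref{sets}(c) instead provides positive vectors on which every operator into a Hilbert space is small on average. Our arguments use reflexivity, and so they do not settle the endpoint $p=1$, which is also allowed in \cite{VW}.

\end{document}
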